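\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cpq}{\mathcal{C}_{p,q}}

\begin{document}

\title[A Short Proof of Lower Lipschitz Bounds for Phase Retrieval]
{A Short Proof of the Lower Lipschitz Bounds for Phase Retrieval from Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iwen, Merhi, and Perlmutter bounded from below the Lipschitz constant of every map that recovers nonvanishing vectors in $\CC^d$ from the magnitudes, or squared magnitudes, of measurements supported on $\delta$ consecutive entries. This note derives both of their theorems from one short argument. We use a pair of signals whose relative phase goes once around the circle in small steps. All measurements of this pair obey the same estimate, and a single test vector separates the two signals in both of the relevant metrics. Hence there are no windows to count and no singular values to compute. The resulting bounds have explicit constants and exceed the original ones by a factor of order $\sqrt{d/\delta}$.
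\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

We are concerned with the sensitivity to noise of \emph{phase retrieval from local measurements}. Here a signal $\x\in\CC^d$ is to be found from the magnitudes of linear measurements, each of which involves only a few consecutive entries. The standard example is ptychography, where a narrow probe is scanned across a large specimen \cite{Rodenburg}.

We work in the model of Iwen, Merhi, and Perlmutter \cite{IMP}. Indices are read modulo $d$, and an \emph{interval} is a set of cyclically consecutive indices. Let $\m_1,\dots,\m_K\in\CC^d$ be masks, each supported in an interval of length $\delta$, and put
\[
\|\m\|_1\coloneqq\max_k\|\m_k\|_1,\qquad \|\m\|_\infty\coloneqq\max_k\|\m_k\|_\infty,
\qquad\text{so that}\qquad \|\m\|_1\le\delta\|\m\|_\infty .
\]
Let $d=aL$ with $a$ and $L$ positive integers, and let $(S_\ell\x)(n)\coloneqq\x(n+\ell)$. The two measurement maps $Y,Z:\CC^d\to\mathbb{R}^{K\times L}$ are
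\[
Z_{k,\ell}(\x)\coloneqq|\langle S_{\ell a}\m_k,\x\rangle|,\qquad
Y_{k,\ell}(\x)\coloneqq Z_{k,\ell}(\x)^2
\qquad(1\le k\le K,\ 1\le\ell\le L),
\]
and $\mathbb{R}^{K\times L}$ carries the Euclidean norm.

Neither map distinguishes $\x$ from $e^{i\theta}\x$, so we identify such vectors. As in \cite{BalanZou,IMP}, distances between signals are measured by
\[
D_2(\x,\x')\coloneqq\min_{\theta\in\mathbb{R}}\|\x-e^{i\theta}\x'\|_2
\qquad\text{and}\qquad
d_1(\x,\x')\coloneqq\sum_s\sigma_s(\x\x^*-\x'\x'^*),
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. A long run of zeros can destroy uniqueness, and recovery is therefore required only on the set
\[
\Cpq\coloneqq\{\x\in\CC^d:\ p\le|\x(n)|\le q\text{ for all }n\},\qquad 0<p\le q .
\]
Suppose that $A(Y(\x))=\x$ and $B(Z(\x))=\x$, up to global phase, for every $\x\in\Cpq$. The problem is to bound from below the Lipschitz constant $C_A$ of $A$ with respect to $d_1$, and the Lipschitz constant $C_B$ of $B$ with respect to $D_2$. The maps $A$ and $B$ need only be defined on $Y(\Cpq)$ and $Z(\Cpq)$.

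\subsection{Related Work and Implications}

The main results of \cite{IMP}, Theorems 1 and 2 there, state that for $a<\delta\le d/4$ and a universal constant $C>0$,
\begin{equation}\label{eq:IMP}
C_B\ge C\,\frac{qd}{p\sqrt{KL}\,\|\m\|_\infty\delta^{3/2}}
\qquad\text{and}\qquad
C_A\ge C\,\frac{qd^{3/2}}{p\sqrt{KL}\,\|\m\|_\infty^2\delta^{5/2}} .
\end{equation}
Their proof takes a signal with two long plateaus of height $q$, separated by gaps of height $p$, and reverses the sign of one plateau. Only a few measurements change, and the argument depends on knowing how few. One locates the shifts that straddle an end of the reversed plateau and sums their contributions over an arithmetic progression of overlaps. The bound on $C_A$ then uses the singular values of a $4\times4$ block matrix.

The closest later work is that of Cheng, Daubechies, Dym, and Lu \cite{CDDL}. For $\delta=2a$ and fixed masks, they showed that the stability constant for $Z$ grows at least linearly in $d$ \cite[Proposition 3.3]{CDDL}. They compare the constant signal with $n\mapsto e^{2\pi in/d}$. These two signals are orthogonal, but on each window they almost agree once a local phase is removed. Since both have constant modulus, this pair does not produce the factor $q/p$ in \eqref{eq:IMP}.

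Our construction borrows from both papers. The two heights $p$ and $q$ come from \cite{IMP}, while the winding phase and its removal on each window come from \cite{CDDL}. The general principle that separated pieces of a signal cause instability appears in \cite{IVW,ADGY,GR}, and we follow \cite{AW} in calling such pieces islands. What we add is to use many short islands and to let the phase advance only between them. This keeps the factor $q/p$ and makes it unnecessary to ask which measurements change.

Bounds in this model also apply to short-time Fourier magnitudes with a compactly supported window and, with $\widehat{\x}$ in place of $\x$, to Fourier magnitudes with bandlimited masks. Both reductions are given in \cite[Section 1.1]{IMP}.

\subsection{Main Results}

We prove \eqref{eq:IMP} in the following stronger form.

\begin{thm}\label{thm:Z}
Let $0<p\le q$, $1\le\delta\le d/4$, and $d=aL$. If $B$ is Lipschitz with respect to $D_2$ and $B(Z(\x))=\x$ for all $\x\in\Cpq$, then
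\[
C_B\ \ge\ \frac{1}{33}\,\frac{qd^{3/2}}{p\sqrt{KL}\,\|\m\|_1\,\delta}
\ \ge\ \frac{1}{33}\sqrt{\frac d\delta}\cdot\frac{qd}{p\sqrt{KL}\,\|\m\|_\infty\delta^{3/2}} .
\]
\end{thm}

\begin{thm}\label{thm:Y}
Let $0<p\le q$, $1\le\delta\le d/4$, and $d=aL$. If $A$ is Lipschitz with respect to $d_1$ and $A(Y(\x))=\x$ for all $\x\in\Cpq$, then
\[
C_A\ \ge\ \frac{1}{114}\,\frac{qd^{2}}{p\sqrt{KL}\,\|\m\|_1^2\,\delta}
\ \ge\ \frac{1}{114}\sqrt{\frac d\delta}\cdot\frac{qd^{3/2}}{p\sqrt{KL}\,\|\m\|_\infty^2\delta^{5/2}} .
\]
\end{thm}

In each theorem the second inequality is just $\|\m\|_1\le\delta\|\m\|_\infty$. Because $\sqrt{d/\delta}\ge2$, we recover \eqref{eq:IMP} over its whole range of parameters, with $C=1/57$. The hypothesis $a<\delta$ is not needed, and the parity of $d$ plays no role.

\section{The Proofs of Theorem \ref{thm:Z} and Theorem \ref{thm:Y}}

The two theorems are proved together, and no result from the works cited above is used.

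\begin{proof}[Proof of Theorems \ref{thm:Z} and \ref{thm:Y}]
Let $r\coloneqq\lfloor d/(2\delta)\rfloor\ge2$ and $\omega\coloneqq e^{2\pi i/r}$. Cut the indices into consecutive intervals $J_1,\dots,J_r$, called \emph{blocks}, each of length at least $2\delta$. Call the first $\delta$ indices of a block its \emph{island}. Define $\x,\x'\in\Cpq$ by
\[
\x(n)\coloneqq\begin{cases}q,& n\text{ in an island},\\ p,&\text{otherwise},\end{cases}
\qquad\qquad
\x'(n)\coloneqq\omega^j\x(n)\quad\text{for }n\in J_j .
\]

\emph{The signals are far apart.} Let $\uu$ be the unit vector equal to $(r\delta)^{-1/2}$ on the islands and to $0$ elsewhere. Then $\uu^*\x=q\sqrt{r\delta}$, whereas $\uu^*\x'=0$ because $\sum_{j=1}^r\omega^j=0$. As $d_1$ dominates the operator norm $\sigma_1$, testing against $\uu$ gives
\begin{equation}\label{eq:far}
\begin{aligned}
D_2(\x,\x')&\ge\min_\theta|\uu^*(\x-e^{i\theta}\x')|=q\sqrt{r\delta},\\
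d_1(\x,\x')&\ge|\uu^*(\x\x^*-\x'\x'^*)\uu|=q^2r\delta .
\end{aligned}
\end{equation}

\emph{Their measurements are close.} Let $W$ be an interval of length $\delta$ containing the support of $S_{\ell a}\m_k$. It lies within two adjacent blocks, and it meets at most one island, since the gaps between islands have length at least $\delta$. Choose a block $J_j$ that meets $W$, taking the block of that island if there is one. On $W\cap J_j$ we have $\x'=\omega^j\x$. On the rest of $W$ we have $\x=p$ and $\x'=\omega^{j\pm1}p$, also where $J_r$ adjoins $J_1$, because $\omega^r=1$. Thus $|\x'-\omega^j\x|\le p|\omega-1|\le2\pi p/r$ throughout $W$, and so for all $k$ and $\ell$,
\begin{equation}\label{eq:close}
|Z_{k,\ell}(\x')-Z_{k,\ell}(\x)|\le|\langle S_{\ell a}\m_k,\x'-\omega^j\x\rangle|\le\frac{2\pi p\|\m\|_1}{r}.
\end{equation}
Multiplying by $Z_{k,\ell}(\x')+Z_{k,\ell}(\x)\le2q\|\m\|_1$ gives $|Y_{k,\ell}(\x')-Y_{k,\ell}(\x)|\le4\pi pq\|\m\|_1^2/r$.

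There are $KL$ measurements, so \eqref{eq:far} and the Lipschitz property of $B$, respectively $A$, yield
\[
q\sqrt{r\delta}\le C_B\sqrt{KL}\,\frac{2\pi p\|\m\|_1}{r},
\qquad\qquad
q^2r\delta\le C_A\sqrt{KL}\,\frac{4\pi pq\|\m\|_1^2}{r}.
\]
Finally, $d<2\delta(r+1)\le3\delta r$. Substituting $r\ge d/(3\delta)$ proves both theorems, since $2\pi\cdot3^{3/2}<33$ and $36\pi<114$.
\end{proof}

\begin{remark}
The proof does not use that the measurement vectors are shifts of one another. Both theorems hold for any $N$ vectors that are each supported in an interval of length $\delta$, with $N$ in place of $KL$.
\end{remark}

\begin{remark}\label{rem:square}
When $\delta\le d/6$, wider gaps give a second factor of $q/p$ in Theorem \ref{thm:Y}. Take $r\coloneqq\lfloor d/(3\delta)\rfloor\ge2$ blocks of length at least $3\delta$, so that $r\ge2d/(9\delta)$, and put each island in positions $\delta+1,\dots,2\delta$ of its block. The proofs of \eqref{eq:far} and \eqref{eq:close} are unchanged. If $W$ lies in one block, then $Y_{k,\ell}(\x')=Y_{k,\ell}(\x)$. Otherwise $W$ misses every island, and then $Z_{k,\ell}(\x')+Z_{k,\ell}(\x)\le2p\|\m\|_1$. In both cases $|Y_{k,\ell}(\x')-Y_{k,\ell}(\x)|\le4\pi p^2\|\m\|_1^2/r$, whence
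\[
C_A\ge\frac{1}{81\pi}\,\frac{q^2d^2}{p^2\sqrt{KL}\,\|\m\|_1^2\,\delta}.
\]
\end{remark}

\section{Examples: Two Families of Measurement Masks}

In \cite[Section 3]{IMP} the estimates are redone for two particular families, each with $K=2\delta-1$, in order to gain powers of $\delta$. Since our theorems involve $\|\m\|_1$, these refinements follow by substitution. Throughout this section $B$ and $A$ satisfy the hypotheses of Theorems \ref{thm:Z} and \ref{thm:Y}.

\subsection{Windowed Fourier Measurement Masks}
For a parameter $b>0$, consider the masks of \cite{IVW}, which vanish outside $\{1,\dots,\delta\}$ and are given there by
\begin{equation}\label{eq:fourier}
\m_k(n)\coloneqq(2\delta-1)^{-1/4}\,e^{-n/b}\,e^{2\pi i(k-1)(n-1)/(2\delta-1)},\qquad 1\le k\le2\delta-1 .
\end{equation}

\begin{corollary}\label{cor:fourier}
For the masks \eqref{eq:fourier}, with $K_b\coloneqq e^{1/b}-1$,
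\[
C_B\ge\frac{K_b}{33}\,\frac{qd^{3/2}}{p\sqrt L\,(2\delta-1)^{1/4}\,\delta}
\qquad\text{and}\qquad
C_A\ge\frac{K_b^2}{114}\,\frac{qd^2}{p\sqrt L\,\delta}.
\]
\end{corollary}

\begin{proof}
Since $\sum_{n\ge1}e^{-n/b}=1/K_b$, we have $\|\m\|_1\le(2\delta-1)^{-1/4}/K_b$. Insert this and $K=2\delta-1$ into Theorems \ref{thm:Z} and \ref{thm:Y}.
\end{proof}

\subsection{Two-Shot Measurement Masks}
In terms of the standard basis vectors $\mathbf{e}_n$, the masks of \cite{IPSV} are
\begin{equation}\label{eq:twoshot}
\m_1\coloneqq\mathbf{e}_1,\qquad
\m_{2j}\coloneqq\mathbf{e}_1+\mathbf{e}_{j+1},\qquad
\m_{2j+1}\coloneqq\mathbf{e}_1+i\,\mathbf{e}_{j+1}\qquad(1\le j\le\delta-1).
\end{equation}

\begin{corollary}\label{cor:twoshot}
For the masks \eqref{eq:twoshot},
\[
C_B\ge\frac{1}{94}\,\frac{qd^{3/2}}{p\sqrt L\,\delta^{3/2}}
\qquad\text{and}\qquad
C_A\ge\frac{1}{645}\,\frac{qd^2}{p\sqrt L\,\delta^{3/2}}.
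\]
\end{corollary}

\begin{proof}
Insert $\|\m\|_1\le2$ and $K\le2\delta$ into Theorems \ref{thm:Z} and \ref{thm:Y}.
\end{proof}

Up to absolute constants, these four bounds are those of \cite[Corollaries 1--4]{IMP} multiplied by $\sqrt{d/\delta}$.

\section{Discussion and Future Work}

When the masks and $a,p,q$ are fixed, Theorem \ref{thm:Z} says that $C_B$ grows at least linearly in $d$. This is the rate found in \cite{CDDL}. That paper also proves a matching upper bound when $\delta=2a$ and the masks do phase retrieval on their common support \cite[Section 3.1]{CDDL}, so the exponent of $d$ in Theorem \ref{thm:Z} cannot be raised. The gain over \eqref{eq:IMP} relies on the signals in $\Cpq$ being complex. If only real signals are to be recovered, the optimal rate is $d^{1/2}$ \cite{CDDL}, and the real pair used in \cite{IMP} already attains it.

We have proved no upper bounds here. It would be interesting to know whether some family of masks matches Theorem \ref{thm:Z} and Remark \ref{rem:square} in $d$, $\delta$, and $q/p$ simultaneously. A second question concerns masks that decay quickly without being compactly supported. Such a mask sees several islands at once, so the width of the gaps would have to be balanced against the ratio $q/p$.

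\end{document}
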